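# SI-ADMM without Strong Convexity: Exact Sample-Size Thresholds for Stochastic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic inexact ADMM (**SI-ADMM**) of Xie and Shanbhag, which solves each subproblem of iteration $k$ by $T_k$ stochastic gradient steps. For strongly convex objectives it converges almost surely when $\sum_k 1/T_k<\infty$. We determine which sample sizes suffice when the objectives are smooth and merely convex. The answer depends on whether the quadratic term of the subproblem is a multiple of the identity. We prove the following: (i) if it is, and the steplength constant is large enough, then the iterates converge almost surely on all problems if and only if $\sum_k1/T_k<\infty$; (ii) if it is not, the exact condition is $\sum_k1/\sqrt{T_k}<\infty$, because unbiased noise drives the iterates in a direction orthogonal to every sampled gradient; (iii) for fixed parameters and inner loops longer than a constant, the respective sample complexities are $\Theta(\epsilon^{-2})$ and $\Theta(\epsilon^{-3})$. Averaging the inner iterates does not remove the loss, but one specific preconditioner does.

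## I. Introduction

Consider the structured stochastic convex program
$$\min_{x\in\mathbb R^n,\;y\in\mathbb R^m}\ f(x)+g(y)\quad\text{subject to}\quad Ax+By=b,\tag{SOpt}$$
where $f(x)=\mathbb E[\tilde f(x,\xi)]$ and $g(y)=\mathbb E[\tilde g(y,\xi)]$. SI-ADMM [1] runs the generalized ADMM of Deng and Yin [2], replacing each exact minimization by $T_k$ steps of stochastic approximation (SA). The steplengths are proportional to $1/j$ and restart at every outer iteration. When $f$ and $g$ are strongly convex, $\sum_k1/T_k<\infty$ ensures almost sure (a.s.) convergence [1].

**Motivation.** The subproblems remain strongly convex when $f$ and $g$ are not, since they contain penalty and proximal terms. The inner solver therefore still has error of order $T_k^{-1/2}$. What disappears is the contraction of the outer iteration. The theory of inexact splitting [3], [4], [5] then asks for summable errors, that is, $\sum_kT_k^{-1/2}<\infty$. Yet the errors come from unbiased noise, so one might expect them to cancel and the condition of [1] to survive. *Which of the two conditions does SI-ADMM need?* We show that each is exact, for a different geometry of the subproblem.

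**Related stochastic schemes.** Cui and Shanbhag [6] approximate resolvents of monotone maps by SA. They obtain a.s. convergence with $T_k\approx k^{2a}$, $a>1$, which is the summable-error regime. Gradient sliding [7] and the accelerated stochastic ADMM of Bai, Hager and Zhang [8] attain optimal or nearly optimal sample complexity, but their inner steps minimize the quadratic term exactly. Without strong convexity, [8] proves convergence of the objective error and infeasibility, and notes that convergence of the iterates had not been established. Summable inverse batch sizes also appear in methods that take one mini-batch gradient step per iteration [9], [10]. There the gradient error is conditionally unbiased, and in the convex case the parameters are restricted by the Lipschitz constant. In SI-ADMM the subproblem error is biased.

Woodworth et al. [11] and Glasgow, Yuan and Ma [12] used a piecewise quadratic to exhibit the bias of SGD along a curved direction. We borrow this function. The new step is to show that SI-ADMM transfers the bias to a flat direction, where it accumulates. We know of no earlier necessary condition on the sample sizes of SI-ADMM, and no earlier complexity lower bound specific to it.

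**Contributions.** For each block, let $H$ be the Hessian of the quadratic part of the subproblem, multiplied by the steplength constant. Let $\theta=\lambda_{\min}(H)>1/2$. We call $H$ *scalar* if $H=\theta I$, and define $\omega_H$ by Table I.

**(i) Exact threshold.** SI-ADMM converges a.s. on all smooth convex problems if and only if $\sum_k\omega_H(T_k)<\infty$ for both blocks (Corollary 1). Sufficiency allows state-dependent noise and unbounded domains. No parameter depends on the Lipschitz constant.

**(ii) Divergence.** For every non-scalar $H$, however close to scalar, there is a problem with additive Gaussian noise on which the iterates escape to infinity at least as fast as a multiple of $\sum_kT_k^{-1/2}$. For instance, standard ADMM with $A=\mathrm{diag}(1,2)$ and $B=-I$ can diverge with $T_k=(k+1)^2$.

**(iii) Sample complexity.** The same drift raises the complexity from the optimal $\epsilon^{-2}$ to $\epsilon^{-3}$, even for $C^\infty$ objectives with a unique solution (Theorems 2 and 4).

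| Matrix $H$ | $\omega_H(T)$ | $T_k\approx k^s$ suffices iff | Samples for accuracy $\epsilon$ |
|---|---|---|---|
| $\theta I$, $\theta>1$ | $1/T$ | $s>1$ | $\Theta(\epsilon^{-2})$ |
| $I$ | $\log(eT)/T$ | $s>1$ | $O(\epsilon^{-2}\log(1/\epsilon))$ |
| $\theta I$, $\frac12<\theta<1$ | $T^{-\theta}$ | $s>1/\theta$ | $O(\epsilon^{-1-1/\theta})$ |
| non-scalar | $T^{-1/2}$ | $s>2$ | $\Theta(\epsilon^{-3})^\dagger$ |

*Table I: SI-ADMM on smooth convex problems. $^\dagger$The lower bound is for fixed algorithm parameters and inner loops longer than a constant.*

Section II states the scheme and derives the error bounds. Section III proves convergence and rates, Section IV proves the lower bounds, and Section V concludes.

**Notation:** We write $\|z\|_M^2=z^\top Mz$ and $D_F(a,z)=F(a)-F(z)-\langle\nabla F(z),a-z\rangle$. If $F$ is convex with $L$-Lipschitz gradient, then
$$\tfrac1{2L}\|\nabla F(a)-\nabla F(z)\|^2\le D_F(a,z)\le\tfrac L2\|a-z\|^2.\tag{1}$$
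The constant $C$ may change from line to line. It never depends on iteration indices or sample sizes.

## II. The stochastic ADMM scheme

### A. Algorithm and assumptions

Let $\hat P=P+\rho A^\top A$ and $\hat Q=Q+\rho B^\top B$, and put $H_x=\gamma_x\hat P$ and $H_y=\gamma_y\hat Q$.

**Algorithm 1 (SI-ADMM [1]).** Choose $\rho,\gamma,\gamma_x,\gamma_y>0$, symmetric $P,Q$, positive integers $T_k^x,T_k^y$, and a point $u_0=(x_0;y_0;\lambda_0)$. For $k\ge0$:

1. Set $z_1=y_k$ and $y_{k+1}=z_{T_k^y+1}$, where
$$z_{j+1}=z_j-\tfrac{\gamma_y}{j}\big[\nabla\tilde g(z_j,\xi^y_{k,j})-B^\top\lambda_k+\rho B^\top(Ax_k+Bz_j-b)+Q(z_j-y_k)\big].$$
2. Set $z_1=x_k$ and $x_{k+1}=z_{T_k^x+1}$, where
$$z_{j+1}=z_j-\tfrac{\gamma_x}{j}\big[\nabla\tilde f(z_j,\xi^x_{k,j})-A^\top\lambda_k+\rho A^\top(Az_j+By_{k+1}-b)+P(z_j-x_k)\big].$$
3. Set $\lambda_{k+1}=\lambda_k-\gamma\rho(Ax_{k+1}+By_{k+1}-b)$.

Write $u_k=(x_k;y_k;\lambda_k)$, and let $\mathbb E_k$ denote expectation given the samples drawn before iteration $k$. Sample sizes are deterministic unless stated otherwise.

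**Assumption 1.** The functions $f,g$ are convex with $L$-Lipschitz gradients. There is a KKT point $u^*$, that is, $\nabla f(x^*)=A^\top\lambda^*$, $\nabla g(y^*)=B^\top\lambda^*$ and $Ax^*+By^*=b$.

**Assumption 2.** The samples are i.i.d. At each point $z$, the sampled gradients of $f$ and $g$ are unbiased and have variance at most $v_1\|z\|^2+v_2$.

**Assumption 3.** We have $Q\succeq0$ and $H_x,H_y\succ\frac12I$. Moreover, either (a) $(2-\gamma)\hat P\succ\rho A^\top A$, or (b) $P=0$ and $\gamma=1$.

Conditions (a) and (b) are those of [1], [2]. The bound on $H_x,H_y$ is the steplength condition of [1] with the strong convexity constants of $f,g$ set to zero.

We use three classical facts about sequences adapted to a filtration.

- **(Robbins–Siegmund [13].)** If $W_k\ge0$ and $\mathbb E_kW_{k+1}\le(1+c_k)W_k$, with $c_k\ge0$ summable, then $W_k$ converges a.s.
- **(Lévy.)** If $0\le X_k\le C$, then a.s. $\sum X_{k+1}$ and $\sum\mathbb E_kX_{k+1}$ converge or diverge together.
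- **(Dubins–Savage [14].)** If $\mathbb E_kX_{k+1}=0$ and $a,a'>0$, then
$$\mathbb P\Big(\exists K:\ \sum_{k<K}X_{k+1}\ge a+a'\sum_{k<K}\mathbb E_kX_{k+1}^2\Big)\le\frac1{1+aa'}.$$

### B. Stochastic approximation for the subproblems

Conditionally on its past, each inner loop has the form
$$z_{j+1}=M_j(z_j)-w_j/j,\qquad M_j(z)=z-\tfrac1j\big(\nabla F(z)+Hz-h\big).\tag{SA}$$
Here $(F,H)$ is $(\gamma_xf,H_x)$ or $(\gamma_yg,H_y)$, and $z_1,h$ are fixed. The $w_j$ are martingale differences that satisfy the variance bound of Assumption 2, with rescaled constants.

Let $p$ solve $\nabla F(p)+Hp=h$, and put $e_j=z_j-p$. For a horizon $T$, define the polynomials
$$\pi_j(s)=\prod_{i=j+1}^T(1-s/i),\qquad 0\le j\le T.$$
In this subsection, $C$ depends only on $H,L,v_1,v_2$.

**Lemma 1.** (i) If $z_{j+1}=M_j(z_j)+a_j/j$ and $z'_{j+1}=M_j(z'_j)+a'_j/j$, then
$$\|z_{T+1}-z'_{T+1}\|\le CT^{-\theta}\Big(\|z_1-z_1'\|+\sum_{j\le T}j^{\theta-1}\|a_j-a'_j\|\Big).$$
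(ii) The iterates of (SA) satisfy $\mathbb E\|e_j\|^2\le C\big(j^{-2\theta}\|e_1\|^2+(v_1\|p\|^2+v_2)/j\big)$.

*Proof.* By strong monotonicity and Lipschitz continuity,
$$\|M_j(z)-M_j(z')\|^2\le(1-2\theta/j+C/j^2)\|z-z'\|^2.$$
The inequality $1+t\le e^t$ gives
$$\prod_{i=j+1}^T(1-2\theta/i+C/i^2)\le C\big((j+1)/T\big)^{2\theta}.\tag{2}$$
Unrolling the recursion proves (i). For (ii), note that $M_j(p)=p$, so
$$\mathbb E\|e_{j+1}\|^2\le(1-2\theta/j+C/j^2)\,\mathbb E\|e_j\|^2+(2v_1\|p\|^2+v_2)/j^2.$$
Now use (2) and $\sum_{j\le T}j^{2\theta-2}\le CT^{2\theta-1}$. ∎

Part (ii) is essentially the SA rate of [1]. It bounds the bias $\mathbb Ee_{T+1}$ by $O(T^{-1/2})$. For scalar $H$, the next lemma gives a better one-sided bound, at the price of a Bregman divergence that ADMM can absorb.

**Lemma 2.** Let $a$ be any point and let $R^2=1+\|z_1\|^2+\|p\|^2+\|a\|^2$. Then
$$\langle H\,\mathbb Ee_{T+1},\,p-a\rangle\le D_F(a,p)+CR^2\omega_H(T).$$

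*Proof.* For non-scalar $H$, use Lemma 1(ii) and the Cauchy–Schwarz inequality. Suppose $H=\theta I$, and put
$$\alpha_j=\theta\pi_j(\theta)/j=\pi_j(\theta)-\pi_{j-1}(\theta).\tag{3}$$
By (2), $|\alpha_j|\le Cj^{\theta-1}T^{-\theta}$. Unrolling (SA) gives
$$\theta\,\mathbb Ee_{T+1}=\theta\pi_0(\theta)e_1+\sum_{j\le T}\alpha_j\,\mathbb E[\nabla F(p)-\nabla F(z_j)].$$
Take the inner product with $p-a$. The initial term and the terms with $j<\theta$ contribute at most $CR^2T^{-\theta}$. By (3), the remaining weights are nonnegative and sum to at most one. For these terms we use the three-point identity and (1):
$$\langle\nabla F(p)-\nabla F(z_j),p-a\rangle=D_F(a,p)+D_F(p,z_j)-D_F(a,z_j)\le D_F(a,p)+\tfrac L2\|e_j\|^2.$$
By Lemma 1(ii), the total is at most $D_F(a,p)+CR^2T^{-\theta}\sum_{j\le T}j^{\theta-2}$. In each of the three scalar cases, $T^{-\theta}\sum_{j\le T}j^{\theta-2}\le C\omega_H(T)$. ∎

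### C. A recursive inequality for the outer iterates

Let $\bar y_k$ and $\bar x_k$ be the exact solutions of the two subproblems at iteration $k$, the second being formed with the computed $y_{k+1}$. Define
$$e_k^y=y_{k+1}-\bar y_k,\quad e_k^x=x_{k+1}-\bar x_k,\quad\Delta_k=\bar x_k-x_k,\quad r_k=A\bar x_k+By_{k+1}-b.$$
The optimality conditions and the multiplier update read
$$\begin{aligned}\nabla f(\bar x_k)&=A^\top(\lambda_k-\rho r_k+\rho A\Delta_k)-\hat P\Delta_k,\\ \nabla g(\bar y_k)-\hat Qe_k^y&=B^\top(\lambda_k-\rho r_k+\rho A\Delta_k)-Q(y_{k+1}-y_k),\\ \lambda_{k+1}&=\lambda_k-\gamma\rho(r_k+Ae_k^x).\end{aligned}\tag{4}$$

As in [2], let $G=\mathrm{diag}(\hat P,Q,(\gamma\rho)^{-1}I)$. The point $\bar y_k$ solves the strongly monotone equation
$$\nabla g(y)+\hat Qy=Qy_k+B^\top(\lambda_k-\rho(Ax_k-b)),$$
and $y^*$ solves it with $u^*$ in place of $u_k$. The same reasoning applies to $\bar x_k$. Hence, for every KKT point,
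$$\|\bar y_k-y^*\|\le C\|u_k-u^*\|_G,\qquad\|\bar x_k-x^*\|\le C\big(\|u_k-u^*\|_G+\|y_{k+1}-y^*\|\big).\tag{5}$$

Finally, set
$$\begin{aligned}\omega_k&=\omega_{H_x}(T_k^x)+\omega_{H_y}(T_k^y),\\ \Phi_k&=\|\Delta_k\|_{\hat P}^2-2\rho\langle A\Delta_k,r_k\rangle+(2-\gamma)\rho\|r_k\|^2+\|y_{k+1}-y_k\|_Q^2,\\ \Psi_k&=\Phi_k+D_f(\bar x_k,x^*)+D_g(\bar y_k,y^*)+\|e_k^x\|^2+\|e_k^y\|^2.\end{aligned}$$
Under Assumption 3(a), a Schur complement shows that the first three terms of $\Phi_k$ form a positive definite quadratic in $(\Delta_k,r_k)$. Under 3(b), they equal $\rho\|A\Delta_k-r_k\|^2$.

Here and in Section III, constants depend only on $A,B,P,Q,\rho,\gamma,\gamma_x,\gamma_y,L,v_1,v_2$ and on bounds for $\|u_0\|$ and $\|u^*\|$.

**Lemma 3.** Suppose Assumptions 1–3 hold, and fix a KKT point $u^*$. There is a constant $C_0$ such that, with
$$W_k=1+\|u_k-u^*\|_G^2+2C_0\omega_k\|y_k-y^*\|^2,$$
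all $W_k$ and $\Psi_k$ are integrable and, whenever $2C_0\omega_{k+1}\le1$,
$$\mathbb E_k\big[W_{k+1}+\tfrac12\Psi_k\big]\le(1+C_0\omega_k+2C_0^2\omega_{k+1})\,W_k.\tag{6}$$

*Proof.* See the Appendix. ∎

## III. Convergence and rate analysis

**Theorem 1 (a.s. convergence).** Suppose Assumptions 1–3 hold and $\sum_k\omega_k<\infty$. Then $u_k$ converges a.s. to a KKT point of (SOpt).

*Proof.* Inequality (6) holds for all large $k$. Hence $W_k$ converges a.s., and taking expectations gives
$$\sup_k\mathbb EW_k+\sum_k\mathbb E\Psi_k<\infty.\tag{7}$$
Thus a.s. $\Psi_k\to0$ and $\|u_k-u^*\|_G$ is bounded. By (5), $y_{k+1}=\bar y_k+e_k^y$ is bounded too. So $u_k$ is bounded, and $\|u_k-u^*\|_G$ converges because $\omega_k\to0$.

We next show that $\Delta_k\to0$ and $r_k\to0$. In case (a) this follows from $\Phi_k\to0$. In case (b), (1) gives $\nabla f(\bar x_k)\to\nabla f(x^*)$. By (4), $A^\top\lambda_{k+1}=\nabla f(\bar x_k)-\rho A^\top Ae_k^x$ then converges, and hence $A^\top r_k\to0$. Since $A\Delta_k-r_k\to0$, we obtain $\hat P\Delta_k=\rho A^\top A\Delta_k\to0$. Therefore $\Delta_k\to0$ and $r_k\to0$.

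We also have $Q(y_{k+1}-y_k)\to0$, so (4) shows that every cluster point of $u_k$ is a KKT point. Apply the first paragraph to a countable dense set of KKT points. It follows that a.s. $\|u_k-u^*\|_G$ converges for all KKT points simultaneously. For a cluster point $u^\infty$ the limit must be zero. Thus $x_k\to x^\infty$ and $\lambda_k\to\lambda^\infty$, and (5) gives $y_k\to y^\infty$. ∎

To state rates, let $(\hat x_K,\hat y_K)=\frac1K\sum_{k=1}^K(x_k,y_k)$ and
$$\mathrm{gap}(x,y)=|f(x)+g(y)-f(x^*)-g(y^*)|+\|Ax+By-b\|.$$

**Theorem 2 (Rate and sample complexity).** Suppose Assumptions 1–3 hold.

(i) If $\sum_k\omega_k<\infty$, then $\mathbb E\,\mathrm{gap}(\hat x_K,\hat y_K)=O(1/K)$.

(ii) Let $K\ge4C_0$, and use constant sample sizes with $\omega_{H_x}(T^x)\le1/K$ and $\omega_{H_y}(T^y)\le1/K$. Then $\mathbb E\,\mathrm{gap}(\hat x_K,\hat y_K)\le C/K$. Consequently, each block satisfies the upper bound in the last column of Table I.

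*Proof.* The quantity $\mathbb EW_K+\sum_{k<K}\mathbb E\Psi_k$ is bounded independently of $K$. In (i) this is (7). In (ii) it follows by iterating (6) with $\omega_k\le2/K$.

The multiplier update gives $A\hat x_K+B\hat y_K-b=(\lambda_0-\lambda_K)/(\gamma\rho K)$, whose expected norm is therefore $O(1/K)$. By (1) and Young's inequality,
$$\begin{aligned}D_f(x_{k+1},x^*)&=D_f(\bar x_k,x^*)+\langle\nabla f(\bar x_k)-\nabla f(x^*),e_k^x\rangle+D_f(x_{k+1},\bar x_k)\\&\le2D_f(\bar x_k,x^*)+L\|e_k^x\|^2\le C\Psi_k.\end{aligned}$$
Convexity yields $\mathbb ED_f(\hat x_K,x^*)=O(1/K)$, and likewise for $g$. The bound on the gap now follows from
$$f(x)+g(y)-f(x^*)-g(y^*)=D_f(x,x^*)+D_g(y,y^*)+\langle\lambda^*,Ax+By-b\rangle.$$
For the sample counts, take $K$ of order $1/\epsilon$ and the least $T$ with $\omega_H(T)\le1/K$. ∎

The order $\epsilon^{-2}$ is optimal among all stochastic first-order methods [15].

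**Remark 1.** Suppose $g$ is only closed, proper and convex, and its subproblem is solved exactly, as in LASSO. Both theorems then hold with $\omega_k=\omega_{H_x}(T_k^x)$. In the proofs, set $e_k^y=0$, read $\nabla g(\bar y_k)$ as the subgradient in (4), and read $\nabla g(y^*)$ as $B^\top\lambda^*$. Cluster points are KKT points because $\partial g$ has closed graph.

## IV. Lower bounds

### A. Test problems

Given a smooth convex function $F$ that has a minimizer, and a unit vector $\nu$, let
$$\tilde f(x,\xi)=\big(F(x)+\xi\,\nu^\top x\big)/\gamma_x,\qquad\xi\sim N(0,1),\qquad\tilde g=0,\qquad b=0.$$
We use two configurations.

- **(E1)** $A=0$, $B=0$ and $\gamma=1$, with any $P,Q,\gamma_x,\gamma_y$ allowed by Assumption 3.
- **(E2)** $B=-I$, $Q=0$ and $\gamma_y=1/\rho$, with any $A,P,\rho,\gamma,\gamma_x$ allowed by Assumption 3.

Assumptions 1 and 2 hold in both, with $\lambda^*=0$ and $v_1=0$. Configuration (E1) realizes every pair $(H_x,H_y)$, and (E2) includes standard ADMM with any $A$ of full column rank.

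In (E2), the first inner step already solves the $y$-subproblem exactly, giving $y_{k+1}=Ax_k-\lambda_k/\rho$. Substituting this into Step 2 cancels $\lambda_k$. So in both configurations, writing $H=H_x$ and $T_k=T_k^x$, we have $x_{k+1}=z_{T_k+1}$, where $z_1=x_k$ and
$$z_{j+1}=z_j-\tfrac1j\big(\nabla F(z_j)+\xi_j\nu+H(z_j-z_1)\big).\tag{8}$$

By Lemma 1(i), replacing $\xi_j$ by an independent copy $\xi_j'$ moves $z_{T+1}$ by at most $Cj^{\theta-1}T^{-\theta}|\xi_j-\xi_j'|$. The Efron–Stein inequality therefore gives, uniformly in $z_1$,
$$\mathbb E\|z_{T+1}-\mathbb Ez_{T+1}\|^2\le C/T.\tag{9}$$

### B. Drift along a flat direction

Let $H$ be non-scalar. Choose orthonormal eigenvectors $o_1,o_2$ with eigenvalues $h_1<h_2$, let $\mathcal E$ be their span, and set
$$\nu=(o_1+o_2)/\sqrt2,\qquad d=(o_2-o_1)/\sqrt2.$$
Then $d\perp\nu$ and $d^\top H\nu>0$. For $\tau\in(0,\frac12]$ and $\eta\in(0,1]$, define
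$$F_0(x)=\psi(\nu^\top x),\qquad\psi(t)=\tfrac12(t^2+\tau t|t|),\qquad V(x)=d^\top Hx-\tau\eta\,|\nu^\top x|.$$
Every sampled gradient of this objective is orthogonal to $d$, and the exact proximal step conserves $d^\top Hx$. The function $V$ is concave and Lipschitz.

**Lemma 4.** There are $\tau,\eta,c>0$ and $T_0$, depending only on $H$, such that (8) with $F=F_0$ satisfies
$$\mathbb EV(z_{T+1})\ge V(z_1)+c/\sqrt T\qquad\text{for all }z_1\in\mathbb R^n\text{ and }T\ge T_0.$$

*Proof.* All constants below depend only on $H$, and in particular not on $\tau$ or $z_1$. The same holds for $\varepsilon_T$, which denotes a sequence tending to zero. Put
$$a=\nu^\top p,\qquad t=|a|\sqrt T,\qquad\beta=\tfrac14\nu^\top H^{-1}\nu.$$

*Step 1: the curved direction.* The equation for $p$ gives $e_1=\psi'(a)H^{-1}\nu$, where $\psi'(a)=a+\tau|a|$. Hence
$$d^\top He_1=0,\qquad\|e_1\|\le C|a|,\qquad|\nu^\top z_1|\ge(1+2\beta)|a|.$$
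Lemma 1(ii) with $v_1=0$ gives $\mathbb E|\nu^\top z_{T+1}|\le|a|+C(T^{-\theta}|a|+T^{-1/2})$. Therefore
$$\sqrt T\,\big(|\nu^\top z_1|-\mathbb E|\nu^\top z_{T+1}|\big)\ge2\beta t-C_1-\varepsilon_Tt.\tag{10}$$

*Step 2: a formula for the drift.* Let $S=H+\nu\nu^\top$ and $\chi(s)=|a+s|-|a|$. Then
$$e_{j+1}=(I-S/j)e_j-\tfrac1j\big(\xi_j+\tau\chi(\nu^\top e_j)\big)\nu.$$
Put $\kappa_j=d^\top\pi_j(S)\nu$. We have $d^\top H=d^\top S$ and $S\pi_j(S)/j=\pi_j(S)-\pi_{j-1}(S)$. Unrolling the recursion and using $d^\top He_1=0$ gives
$$d^\top H(\mathbb Ez_{T+1}-z_1)=d^\top S\pi_0(S)e_1-\tau\sum_{j=1}^T(\kappa_j-\kappa_{j-1})\,\mathbb E\chi(\nu^\top e_j).\tag{11}$$
Since $S\succeq\theta I$, (2) bounds the first term by $CT^{-\theta}|a|$ and gives $|\kappa_j-\kappa_{j-1}|\le Cj^{\theta-1}T^{-\theta}$.

*Step 3: Gaussian approximation.* The plane $\mathcal E$ is invariant under $S$. Since $d^\top S\nu\ne0$, the restriction of $S$ has distinct eigenvalues $s_1<s_2$, both at least $\theta$. Let $(\nu_1,\nu_2)$ be the coordinates of $\nu$ in its orthonormal eigenbasis.

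Define $\zeta_1=0$ and $\zeta_{j+1}=(I-S/j)\zeta_j-\xi_j\nu/j$. The covariances of this Gaussian process satisfy
$$c^{il}_{j+1}=(1-s_i/j)(1-s_l/j)\,c^{il}_j+\nu_i\nu_l/j^2.$$
As $s_i+s_l>1$, Chung's lemma [16] gives $jc_j^{il}\to\nu_i\nu_l/(s_i+s_l-1)$. Thus the variance $\sigma_j^2$ of $\nu^\top\zeta_j$ satisfies
$$j\sigma_j^2\to\sigma^2:=\sum_{i,l}\frac{\nu_i^2\nu_l^2}{s_i+s_l-1}>0.$$

Next, $p+\zeta_{j+1}=M_j(p+\zeta_j)+\frac1j\big(\tau\chi(\nu^\top\zeta_j)-\xi_j\big)\nu$, and $\mathbb E|\chi(\nu^\top\zeta_j)|\le Cj^{-1/2}$. Lemma 1(i) and $\theta>\frac12$ therefore give
$$\mathbb E\|e_j-\zeta_j\|\le C(j^{-\theta}|a|+\tau j^{-1/2}).$$
Put $\mu_j=\mathbb E\chi(\sigma\xi/\sqrt j)$. Since $\chi$ is 1-Lipschitz,
$$|\mathbb E\chi(\nu^\top e_j)-\mu_j|\le C(j^{-\theta}|a|+\tau j^{-1/2})+|\sigma_j-\sigma j^{-1/2}|.$$
Summed against $|\kappa_j-\kappa_{j-1}|$, these three terms are at most $C|a|T^{-\theta}\log(eT)$, $C\tau T^{-1/2}$ and $\varepsilon_TT^{-1/2}$, respectively. With $J=-\sum_{j=1}^T(\kappa_j-\kappa_{j-1})\mu_j$, equation (11) yields
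$$\sqrt T\,d^\top H(\mathbb Ez_{T+1}-z_1)\ge\tau\sqrt T\,J-C_2\tau^2-\varepsilon_T(1+t).\tag{12}$$

*Step 4: the sign of $J$.* Since $\kappa_T=d^\top\nu=0$, summation by parts gives
$$J=\kappa_0\mu_1+\sum_{j=1}^{T-1}(-\kappa_j)(\mu_j-\mu_{j+1}).$$
For $s>0$, the map $s\mapsto\mathbb E|a+s\xi|$ has derivative $\sqrt{2/\pi}\,e^{-a^2/(2s^2)}>0$. Hence $\sigma\ge\mu_j\ge\mu_{j+1}\ge0$.

On $\mathcal E$, a polynomial in $S$ agrees with its linear interpolant at $s_1,s_2$. Consequently,
$$-\kappa_j=\frac{d^\top H\nu}{s_2-s_1}\big(\pi_j(s_1)-\pi_j(s_2)\big).$$
This is nonnegative for $j\ge s_2$, and it is $O(T^{-\theta})$ for $j<s_2$. For $T/5\le j\le T/2$ we have $\pi_j(s_i)=(j/T)^{s_i}(1+O(1/T))$. So on this range $-\kappa_j\ge\bar\kappa$ for a constant $\bar\kappa>0$, once $T$ is large.

For large $T$ we also have $\lceil T/5\rceil\le T/4$, and thus
$$J\ge\bar\kappa\big(\mu_{\lceil T/5\rceil}-\mu_{\lfloor T/2\rfloor+1}\big)-CT^{-\theta}\ge\frac{\varphi(t)-\varepsilon_T}{\sqrt T},\tag{13}$$
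where $\varphi(t)=\bar\kappa\big(\mathbb E|t+2\sigma\xi|-\mathbb E|t+\sqrt2\sigma\xi|\big)$. The function $\varphi$ is continuous, strictly positive and independent of $\tau$.

*Step 5: choice of constants.* Let $t_0=1+C_1/\beta$, and choose $\eta\in(0,1]$ with $\eta(C_1+\beta)\le\min_{[0,t_0]}\varphi$. Considering $t\le t_0$ and $t\ge t_0$ separately, we find
$$\varphi(t)+\eta(2\beta t-C_1)\ge\eta\beta(1+t)\qquad\text{for all }t\ge0.$$
Add $\tau\eta$ times (10) to (12), and use (13):
$$\sqrt T\,\big(\mathbb EV(z_{T+1})-V(z_1)\big)\ge(\tau\eta\beta-C_2\tau^2-\varepsilon_T)(1+t).$$
Choose $\tau\in(0,\frac12]$ with $C_2\tau\le\eta\beta/4$. Then choose $T_0$ so that (13) holds and $\varepsilon_T\le\tau\eta\beta/4$ for $T\ge T_0$. The lemma follows with $c=\tau\eta\beta/2$. ∎

**Remark 2.** The mechanism resembles a temperature ratchet in physics [17]. Each restart of the steplength widens the fluctuations, which then narrow again. The asymmetry of $\psi$ turns this cycle into a varying mean force along $\nu$. A non-scalar $H$ forgets that force at two different rates, $s_1$ and $s_2$, and the difference leaves a displacement along $d$.

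### C. Necessity of the thresholds

**Theorem 3 (Divergence).** Let $n\ge2$ and $H\succ\frac12I$. There is a test problem, depending only on $H$, with the following property. If $\sum_k\omega_H(T_k)=\infty$, then from every starting point $x_k$ a.s. fails to converge. If moreover $H$ is non-scalar and $T_k\to\infty$, then
$$\liminf_{K\to\infty}\frac{\|x_K\|}{\sum_{k<K}T_k^{-1/2}}>0\quad\text{a.s.}$$

*Proof.* Suppose first that $T_k\le\bar T$ for infinitely many $k$. For any $F$, the last inner step adds the independent Gaussian vector $-\xi_{T_k}\nu/T_k$. So for these $k$, the event $\|x_{k+1}-x_k\|\ge1/\bar T$ has conditional probability at least $\mathbb P(|\xi|\ge1)$. By Lévy's theorem it a.s. occurs infinitely often. We may therefore assume that $T_k\to\infty$.

*Case 1: $H$ is non-scalar.* Take $F=F_0$, and let
$$\Sigma_K=\sum_{k<K}T_k^{-1/2},\qquad X_{k+1}=V(x_{k+1})-\mathbb E_kV(x_{k+1}).$$
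By (9), $\mathbb EX_{k+1}^2\le C/T_k\le C(\Sigma_{k+1}-\Sigma_k)$. Hence $\sum_k\mathbb EX_{k+1}^2/\Sigma_{k+1}^2<\infty$. Martingale convergence and Kronecker's lemma give $\sum_{k<K}X_{k+1}=o(\Sigma_K)$ a.s. By Lemma 4, $\liminf V(x_K)/\Sigma_K\ge c$. Since $V(x)\le C\|x\|$, the claim follows.

For $H=\theta I$, unrolling (8) with the weights (3) gives
$$z_{T+1}-z_1=-\frac1\theta\sum_{j\le T}\alpha_j\big(\nabla F(z_j)+\xi_j\nu\big).\tag{14}$$

*Case 2: $H=\theta I$ with $\theta>1$.* Take $F=0$. The increments of $\nu^\top x_k$ are independent centered Gaussians. Since $\sum_j\alpha_j\to1$ as $T\to\infty$, the Cauchy–Schwarz inequality shows that their variances are eventually at least $1/(2\theta^2T_k)$. These variances are not summable, so the series of increments diverges a.s.

*Case 3: $H=\theta I$ with $\theta\le1$.* Take orthonormal $d,\nu$, and put $N(x)=\max\{1,\|x\|\}$. Let $F$ be the Huber function minus $d^\top x$, so that
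$$\nabla F(x)=x/N(x)-d.$$
This $F$ is convex, has 1-Lipschitz gradient, and is minimized at $d$.

All $\alpha_j$ are now nonnegative, with sum at most one. Since $\|z/N(z)\|\le1$, we have
$$\frac{(\nu^\top z)^2}{2N(z)^2}\le-d^\top\nabla F(z)\le2.$$
By (14), the increments of $d^\top x_k$ thus lie in $[0,2/\theta]$.

Suppose $\|z_1\|\le R$, and put $q_j=\mathbb E|\nu^\top z_j|$. Since $\|p-z_1\|\le2/\theta$, Lemma 1(ii) bounds $\mathbb EN(z_j)^2$ in terms of $R$. The Cauchy–Schwarz inequality then gives a constant $c_R>0$ such that
$$\mathbb E\,d^\top(z_{T+1}-z_1)\ge c_R\sum_{j\le T}\alpha_jq_j^2.$$
We claim that for $T\ge2$ the last sum is at least a positive multiple of $\omega_H(T)$.

If $\theta<1$, the term $j=2$ suffices, because $q_2\ge\mathbb E|\xi|$ and $\alpha_2\ge T^{-\theta}/C$.

If $\theta=1$, then $\alpha_j=1/T$, and (14) with horizon $j$ gives
$$\nu^\top z_{j+1}+\frac1j\sum_{i\le j}\frac{\nu^\top z_i}{N(z_i)}=\nu^\top z_1-\frac1j\sum_{i\le j}\xi_i.$$
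Hence $q_{j+1}+\frac1j\sum_{i\le j}q_i\ge\mathbb E|\xi|/\sqrt j$. By Hardy's inequality, the averaging operator has norm at most 2 on $\ell^2$. So $9\sum_{j\le T}q_j^2\ge(\mathbb E|\xi|)^2\sum_{j<T}1/j$, which proves the claim.

On the event $\sup_k\|x_k\|\le R$, the conditional means of the increments of $d^\top x_k$ therefore have infinite sum. By Lévy's theorem, $d^\top x_k\to\infty$ a.s. on this event, so the event is null. As $R$ is arbitrary, $x_k$ is a.s. unbounded. ∎

**Corollary 1 (Exact threshold).** Fix $n,m\ge2$, matrices $H_x,H_y\succ\frac12I$, and the sample sizes. SI-ADMM converges a.s. in every instance that has these data and satisfies Assumptions 1–3 if and only if
$$\sum_k\big(\omega_{H_x}(T_k^x)+\omega_{H_y}(T_k^y)\big)<\infty.$$

*Proof.* Sufficiency is Theorem 1. For necessity, apply Theorem 3 in configuration (E1), where the two blocks play symmetric roles. ∎

### D. Sample complexity

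In Case 1 above, the drift is parallel to the solution set, which might seem harmless. However, it can also push the iterates up a gentle slope.

**Theorem 4 (Cubic lower bound).** Let $H$ be non-scalar. There are $T_1,R_0,c_1>0$, depending only on $H$, such that the following holds. For every $\delta\in(0,\frac14]$ there is a convex $F\in C^\infty$, with $\frac32$-Lipschitz gradient and a unique minimizer of norm $R_0$. Run (8) on $F$ from $x_0=0$ with any sample sizes $T_k\ge T_1$, which may depend on the past. Then, with probability at least $0.9$,
$$F(x)-\min F\ge\delta\qquad\text{for all }x\in\mathrm{conv}\Big\{x_K:\ \sum_{k<K}T_k\le c_1\delta^{-3}\Big\}.$$

*Proof.* Take $\tau,V,c,T_0$ from Lemma 4, and let $R_0=2+(1+\|H\|)/\theta$. Define $\psi_\delta$ by $\psi_\delta(0)=0$ and $\psi_\delta'(t)=t+\tau(\sqrt{t^2+\delta^2}-\delta)$. Set
$$F(x)=\psi_\delta(\nu^\top x)+\delta\Big(\sqrt{1+(d^\top x+R_0)^2}-1\Big)+\tfrac12\mathrm{dist}(x,\mathcal E)^2.$$
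Since $\psi'_\delta(0)=0$ and $\frac12\le\psi_\delta''\le\frac32$, the function $F$ has the stated properties, with $\min F=F(-R_0d)=0$.

The iterates stay in $\mathcal E$, where $\|\nabla F-\nabla F_0\|\le2\delta$. By Lemma 1(i), inner loops for $F$ and $F_0$ with the same start and the same samples end within $C\delta$ of each other. Lemma 4 and (9) therefore give
$$\mathbb E_kV(x_{k+1})\ge V(x_k)+\frac c{\sqrt{T_k}}-C_3\delta,\qquad\mathbb E_kX_{k+1}^2\le\frac{C_4}{T_k},$$
where $X_{k+1}=V(x_{k+1})-\mathbb E_kV(x_{k+1})$.

Choose $T_1\ge T_0$ with $18C_4/\sqrt{T_1}\le c/2$. Apply the Dubins–Savage inequality to $-X_{k+1}$ with $a=\frac12$ and $a'=18$. With probability at least $0.9$, for all $K$,
$$V(x_K)\ge-\frac12+\sum_{k<K}\Big(\frac c{2\sqrt{T_k}}-C_3\delta\Big)\ge-\frac12-\frac{4C_3^3\delta^3}{c^2}\sum_{k<K}T_k.$$
The second inequality holds because a summand can be negative only when $T_k>c^2/(2C_3\delta)^2$.

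Take $c_1=c^2/(8C_3^3)$. Then $V\ge-1$ at all the iterates in question. By concavity, $V\ge-1$ on their convex hull.

Finally, let $x=sd+t\nu$ satisfy $V(x)\ge-1$. If $|t|>1$, then $F(x)\ge t^2/4\ge\delta$. If $|t|\le1$, then $s\,d^\top Hd\ge-1-\|H\|$. This gives $s+R_0\ge2$, and so $F(x)\ge(\sqrt5-1)\delta\ge\delta$. ∎

In configuration (E2), $\mathrm{gap}(x,y)\ge(F(x)-\min F)/\gamma_x$. Taking $\delta=2\gamma_x\epsilon$ shows that $\Omega(\epsilon^{-3})$ samples are needed for expected gap $\epsilon$. This applies to the last iterate, the best iterate and every weighted average. The constants $L,v_1,v_2$ and $\|u^*\|$ do not depend on $\epsilon$, so the bound matches Theorem 2(ii).

**Remark 3 (Inner averaging does not help).** Suppose the inner loop returns $\sum_{j=T_1}^{T_k}a_jz_{j+1}$, with deterministic convex weights $a_j$. Put $\bar s=\sum_ja_jj^{-1/2}$, which lies in $[T_k^{-1/2},T_1^{-1/2}]$. Lemma 4 applies to each horizon $j$, so by concavity $V$ gains at least $c\bar s$ in expectation. By (9) and Minkowski's inequality, its conditional variance is at most $C_4\bar s^2$. Case 1 of Theorem 3 and Theorem 4 thus remain true, with $\bar s$ replacing $T_k^{-1/2}$ in their proofs.

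**Remark 4 (Preconditioning does).** Replace the scalar $\gamma_x$ by a symmetric gain matrix $\Gamma\succ0$ with $\lambda_{\min}(\Gamma\hat P)>\frac12$. The substitution $x=\Gamma^{1/2}x'$ preserves our assumptions and gives Algorithm 1 with $H_x=\Gamma^{1/2}\hat P\,\Gamma^{1/2}$. By Corollary 1, the condition $\sum_k1/T_k^x<\infty$ suffices for this block on all problems exactly when
$$\Gamma=\theta\hat P^{-1}\quad\text{for some }\theta>1.$$
This choice in both blocks gives complexity $O(\epsilon^{-2})$. To avoid linear solves, one may instead take $P=h_xI-\rho A^\top A$ and $Q=h_yI-\rho B^\top B$, where $h_x,h_y>0$ satisfy $(2-\gamma)h_x>\rho\|A\|^2$ and $h_y\ge\rho\|B\|^2$. The steplength constants $\gamma_x=2/h_x$ and $\gamma_y=2/h_y$ then give $H_x=2I$ and $H_y=2I$.

## V. Concluding Remarks

We have characterized the deterministic sample sizes for which SI-ADMM converges a.s. on all smooth convex problems. The condition of [1] survives the loss of strong convexity exactly when each inner solver works in the metric of its subproblem, with $\theta>1$. Any fixed mismatch of metrics creates a drift of the same order as the subproblem error. Summable errors are then necessary, and the sample complexity grows by a factor $1/\epsilon$.

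The complexity lower bound does not cover parameters tuned to $\epsilon$, or inner loops shorter than $T_1$. We have also not shown that the two intermediate complexity bounds in Table I are tight, although the corresponding convergence thresholds are.

## Appendix

**Proof of Lemma 3.** We follow the energy identity for exact ADMM [2], keeping the error terms. Drop the index $k$ from $\bar x,\bar y,e^x,e^y,\Delta,r,\Phi$. Put
$$U_k=1+\|u_k-u^*\|_G^2,\qquad Y_k=\|y_k-y^*\|^2,$$
$$s^x=\nabla f(\bar x)-\nabla f(x^*),\qquad s^y=\nabla g(\bar y)-\nabla g(y^*).$$

*Bounds on the inner errors.* Apply Lemmas 1(ii) and 2 to each inner loop, conditionally on its past, with $a=y^*$ or $a=x^*$. By (5), $R^2\le C(U_k+Y_k)$ for the $y$-loop. Since $1/T\le\omega_H(T)\le1$, we obtain $\mathbb E_k\|e^y\|^2\le C\omega_k(U_k+Y_k)$, and hence
$$\mathbb E_kY_{k+1}\le C(U_k+\omega_kY_k).\tag{15}$$
For the $x$-loop, (5) gives $R^2\le C(U_k+Y_{k+1})$, so $\mathbb E_kR^2\le C(U_k+Y_k)$. Thus
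$$\begin{aligned}\mathbb E_k\big[\|e^x\|^2+\|e^y\|^2\big]&\le C\omega_k(U_k+Y_k),\\ \mathbb E_k\big[\langle\hat Pe^x,\bar x-x^*\rangle-D_f(x^*,\bar x)\big]&\le C\omega_k(U_k+Y_k),\\ \mathbb E_k\big[\langle\hat Qe^y,\bar y-y^*\rangle-D_g(y^*,\bar y)\big]&\le C\omega_k(U_k+Y_k).\end{aligned}\tag{16}$$

*The energy identity.* Let $\bar\lambda=\lambda_k-\gamma\rho r$ and $\bar u=(\bar x;y_{k+1};\bar\lambda)$. Subtract the KKT conditions from the first two lines of (4). Pair the results with $\bar x-x^*$ and $y_{k+1}-y^*$, respectively, and add. Since $A(\bar x-x^*)+B(y_{k+1}-y^*)=r$, we get
$$\begin{aligned}\Lambda&:=\langle s^x,\bar x-x^*\rangle+\langle s^y-\hat Qe^y,\,y_{k+1}-y^*\rangle\\&=-\langle G(\bar u-u_k),\bar u-u^*\rangle+(\gamma-1)\rho\|r\|^2+\rho\langle A\Delta,r\rangle.\end{aligned}$$
By polarization,
$$\|\bar u-u^*\|_G^2=\|u_k-u^*\|_G^2-\Phi-2\Lambda.$$

Next, $u_{k+1}=\bar u+(e^x;0;-\gamma\rho Ae^x)$. The first line of (4) gives
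$$A^\top(\bar\lambda-\lambda^*)=s^x+q,\qquad q=P\Delta+(1-\gamma)\rho A^\top r.$$
Expanding the square and substituting $y_{k+1}=\bar y+e^y$ in $\Lambda$ yields
$$\begin{aligned}U_{k+1}=U_k-\Phi&-2\langle s^x,\bar x-x^*\rangle+2\langle\hat Pe^x,\bar x-x^*\rangle-2\langle e^x,s^x+q\rangle+\|e^x\|^2_{\hat P+\gamma\rho A^\top A}\\&-2\langle s^y,\bar y-y^*\rangle+2\langle\hat Qe^y,\bar y-y^*\rangle-2\langle e^y,s^y\rangle+2\|e^y\|_{\hat Q}^2.\end{aligned}\tag{17}$$

*Absorbing the errors.* We have $\langle s^x,\bar x-x^*\rangle=D_f(x^*,\bar x)+D_f(\bar x,x^*)$. The first divergence absorbs the bias term through (16). The second absorbs the cross term, since (1) gives
$$-2\langle e^x,s^x\rangle\le D_f(\bar x,x^*)+2L\|e^x\|^2.$$
The same two statements hold for $g$.

Moreover, $\|q\|^2\le C\Phi$. In case (a) this follows from positive definiteness, and in case (b) we have $q=0$. Hence $-2\langle e^x,q\rangle\le\frac12\Phi+C\|e^x\|^2$.

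Insert these bounds into (17), take conditional expectations, and use (16). Together with (15), this gives a constant $C_0$ such that
$$\mathbb E_k\big[U_{k+1}+\tfrac12\Psi_k\big]\le U_k+C_0\omega_k(U_k+Y_k),\qquad\mathbb E_kY_{k+1}\le C_0(U_k+\omega_kY_k).$$
Integrability follows by induction. Finally, add $2C_0\omega_{k+1}$ times the second inequality to the first. When $2C_0\omega_{k+1}\le1$, the resulting coefficient of $Y_k$ is at most $2C_0\omega_k$, which proves (6). ∎
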